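# ON THE AVERAGE-CASE COMPUTATIONAL PRICE OF ROBUSTNESS IN KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider knapsack problems with $n$ items and a fixed number of constraints, in each of which at most $\Gamma$ weights may increase by a fixed percentage. Items are drawn independently from a density on the unit cube that is bounded above and away from zero. Capacities are proportional to $n$, the limiting dual prices differ from 0 and 1, and $\Gamma$ is at most a small constant fraction of $n$. We determine the least number of scenarios that proves optimality, and the size of the smallest variable-branching tree for the Bertsimas–Sim formulation. Our bounds hold with high probability and match up to polynomial factors and constants in the exponent. If some dual price exceeds 1, both quantities are $\exp(\Theta(\Gamma))$. Otherwise they are $\exp(\Theta(\Gamma^2/n))$ and $(n/\Gamma)^{\Theta(\Gamma^2/n)}$, respectively. The lower bounds for scenarios extend to branch-and-cut with arbitrary split disjunctions and split cuts in the original variables. In contrast, the same instances decompose into polynomially many nominal problems with trees of polynomial size.

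**Key words.** knapsack problem, robust optimization, branch-and-bound, scenario generation, probabilistic analysis

**AMS subject classifications.** 90C27, 90C57, 90C17

## 1. Introduction.

When the coefficients of an integer program are uncertain, a common remedy is to require feasibility for all data in a given set. The most widely used set is that of Bertsimas and Sim [6], in which at most $\Gamma$ coefficients of each constraint deviate from their nominal values. Its appeal rests on two expectations: the protection should cost little profit, and the protected problem should be solvable by the same methods as the nominal one. Understanding when robustness is cheap is a basic question of the area (see [3]).

Monaci and Pferschy [19] examined the first expectation and found the worst-case loss of profit for the knapsack problem. They also described the fractional robust optimum when all weights may increase by the same percentage. A nominal fractional optimum splits at most one item, whereas the robust one truncates a whole range of items to a common weight [19, Lemma 5.1]. In this paper we use that phenomenon to test the second expectation. We ask how much work the two standard solution methods need on a typical instance, as a function of $\Gamma$. These methods are scenario generation and branch-and-bound on a compact formulation.

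In particular, we are given items $N=\{1,\dots,n\}$ with profits $p_j$ and weight vectors $w_j=(w_{1j},\dots,w_{mj})$. The nominal problem is

$$\max\Big\{\sum_{j\in N}p_jx_j:\ \sum_{j\in N}w_{ij}x_j\le c_i\ \ (i=1,\dots,m),\ \ x\in\{0,1\}^n\Big\}.\tag{1.1}$$

For fixed $m$ and uniformly random data, Dey, Dubey and Molinaro [13] proved that branch-and-bound solves (1.1) with a polynomial tree with good probability. We determine how much robustness this behavior can tolerate, and how fast the effort grows beyond that point.

The answer depends on whether some constraint is *scarce*, meaning that an item of maximum weight is not worth packing even at maximum profit, or all constraints are *ample*. For the nondegenerate random model of §2, and $\Gamma$ up to a small constant fraction of $n$, the results are as follows. Factors polynomial in $n$ are omitted.

| | Some constraint scarce | All constraints ample |
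|---|---|---|
| Fewest scenarios proving optimality | $\exp(\Theta(\Gamma))$ | $\exp(\Theta(\Gamma^2/n))$ |
| Polynomial if and only if | $\Gamma=O(\log n)$ | $\Gamma=O(\sqrt{n\log n})$ |
| Smallest variable-branching tree | $\exp(\Theta(\Gamma))$ | $(n/\Gamma)^{\Theta(\Gamma^2/n)}$ |
| Polynomial if and only if | $\Gamma=O(\log n)$ | $\Gamma=O(\sqrt n)$ |

We identify an item set $S$ with its incidence vector $\mathbf 1_S$, and write $p(x)=\sum_jp_jx_j$, $w_i(x)=\sum_jw_{ij}x_j$ and $w(x)=\sum_jw_jx_j$. Moreover, $t^+=\max\{t,0\}$, and $\|\cdot\|$ is the maximum norm.

## 2. The Random Uncertain Context.

As in [19, §5], every weight may increase by a fixed fraction $\delta>0$ of its nominal value. For a row $i$ and a set $T\subseteq N$ with $|T|\le\Gamma$, the *scenario inequality* $(i,T)$ is

$$w_i(x)+\delta\sum_{j\in T}w_{ij}x_j\le c_i.\tag{2.1}$$

The robust problem asks for a most profitable binary vector satisfying all scenario inequalities. We denote its value by $z^R$.

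Let $\operatorname{top}_i(x)$ be the sum of the $\Gamma$ largest numbers $w_{ij}x_j$. Then

$$\operatorname{top}_i(x)=\min_{\theta_i\ge0}\Big\{\Gamma\theta_i+\sum_j(w_{ij}x_j-\theta_i)^+\Big\},\tag{2.2}$$

and the minimum is attained at the $\Gamma$-th largest of these numbers. With $W_i(x)=w_i(x)+\delta\operatorname{top}_i(x)$, the fractional robust solutions form the polytope

$$P=\{x\in[0,1]^n: W(x)\le c\}.$$

It is the projection of the linear relaxation of the compact formulation of [6],

$$w_i(x)+\sum_j\pi_{ij}+\Gamma\rho_i\le c_i,\qquad \pi_{ij}+\rho_i\ge\delta w_{ij}x_j,\qquad \pi,\rho\ge0.\tag{2.3}$$

We measure the effort of the two methods by two numbers.

- $\sigma$ is the least size of a family of scenario inequalities such that every binary $x$ satisfying them has $p(x)\le z^R$. Scenario generation must produce at least $\sigma$ inequalities, whatever its separation rule, even if it solves every master problem exactly.
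- $\tau$ is the least number of leaves of a tree that branches on free variables ($x_j=0$ or $x_j=1$) and has no live leaf. A node is *live* if some $x\in P$ that agrees with its fixings has $p(x)>z^R$.

We fix $m\ge1$, a vector $\beta>0$, and a density $f$ on $[0,1]^{m+1}$ with $1/\varphi\le f\le\varphi$. The vectors $(p_j,w_j)$ are drawn independently from $f$, and $c=\beta n$. The limiting dual function of (1.1) is

$$G(\nu)=\nu\cdot\beta+\mathbb E\,(p-\nu\cdot w)^+,\qquad \nu\in\mathbb R^m_+.$$

It is coercive. It is also strictly convex, since for $\nu\ne\nu'$ the profit lies strictly between $\nu\cdot w$ and $\nu'\cdot w$ with positive probability. Its unique minimizer $\lambda^0$ is the vector of limiting dual prices. Throughout we make the nondegeneracy assumption

$$\lambda^0_i\notin\{0,1\}\qquad(i=1,\dots,m).\tag{2.4}$$

Row $i$ is *scarce* if $\lambda_i^0>1$ and *ample* otherwise. We speak of the *scarce case* if some row is scarce, and of the *ample case* if none is.

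For example, let $f$ be uniform and let all $\beta_i$ equal $\bar\beta<1/2$. The prices are then positive and equal, and $\mathbb E[w_1;\,p\ge\sum_iw_i]=1/(m+2)!$. Thus the scarce case is $\bar\beta<1/(m+2)!$ and the ample case is $\bar\beta>1/(m+2)!$. For a single knapsack, the transition occurs at capacity $n/6$.

Our main result is the following.

**THEOREM 2.1.** *Assume (2.4). There are constants $\gamma_0,a,C>0$, depending only on $m,f,\beta,\delta$, such that with probability $1-o(1)$ the following holds for all integers $1\le\Gamma\le\gamma_0n$. In the scarce case,*

$$n^{-C}\exp(a\Gamma)\le\sigma,\ \tau\le n^C\exp(C\Gamma).$$

*In the ample case,*

$$n^{-C}\exp(a\Gamma^2/n)\le\sigma\le n^C\exp(C\Gamma^2/n),$$

$$n^{-C}(n/\Gamma)^{a\Gamma^2/n}\le\tau\le n^C(n/\Gamma)^{C\Gamma^2/n}.$$

To interpret these rates, recall that [6] bounds the violation probability of a row by $\varepsilon=\exp(-\Gamma^2/2n)$ for independent symmetric deviations. In the ample case, the number of scenarios is therefore $(1/\varepsilon)^{\Theta(1)}$ up to polynomial factors. In the scarce case, the budget corresponding to any fixed $\varepsilon\in(0,1)$ already costs $\exp(\Theta(\sqrt n))$.

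The two methods were compared computationally by Fischetti and Monaci [16] and by Bertsimas, Dunning and Lubin [4]. The weakness of (2.3) is well known. Its worst-case gap is analyzed in [19], and stronger formulations were given by Atamtürk [2] and by Büsing, Gersing and Koster [10]. These works do not determine the growth of $\sigma$ or $\tau$ on random instances.

For nominal random instances, integrality gaps of order $\log^2n/n$ were proved by Lueker [18] and by Dyer and Frieze [15], and turned into bounds on tree size in [13]. Borst, Dadush, Huiberts and Tiwari [7] and Borst, Dadush and Mikulincer [8] extended this work to other distributions. We take three ideas from these papers: repairing a solution with items of small reduced profit, counting cheap modifications by an exponential moment, and treating subset sums by Fourier analysis.

Lower bounds for variable branching on random knapsacks of subset-sum type go back to Chvátal [11]. For general disjunctions, bounds on other families of instances were obtained by Dadush and Tiwari [12], by Dey, Dubey and Molinaro [14], and by Gläser and Pfetsch [17]. Our use of Helly's theorem in Lemma 4.2 is the argument of [12].

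In §3 we describe a typical instance. The lower bounds of Theorem 2.1 are proved in §4 and the upper bounds in §5. In §6 we show that decomposition solves the same instances with polynomially many nodes.

## 3. Structure of a Typical Instance.

Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $m,f,\beta,\delta$. The constant $\gamma_0$ is chosen last, and $n$ is sufficiently large. Thus any fixed positive power of $(\Gamma+\log n)/n$ may be assumed smaller than a prescribed constant. Put

$$\lambda_+=1+\frac2{\min_i\beta_i},\qquad \lambda_-=\frac{G(0)-G(\lambda^0)}{2+2\delta},\qquad \omega=\frac1{10\lambda_+},$$

and let $\Lambda=\{\nu\ge0:\lambda_-\le\|\nu\|_1\le\lambda_+\}$. Since $\lambda^0\cdot\beta\le G(0)\le1$ and $0<G(0)-G(\lambda^0)\le\|\lambda^0\|_1$, the point $\lambda^0$ is interior to $\Lambda$. An item is *small* if $w_j\in[\omega,2\omega]^m$.

### 3.1. Counting and Exchanging Items.

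**LEMMA 3.1.** *With probability $1-o(1)$, both of the following hold.*

*(a) If a subset of $[0,1]^{m+1}$ is defined by at most $2m+3$ strict or weak linear inequalities and has volume $V$, then it contains at least $nV/(2\varphi)-O(\log n)$ and at most $2\varphi nV+O(\log n)$ items.*

*(b) $\nu\cdot c+\sum_j(p_j-\nu\cdot w_j)^+=nG(\nu)+o(n)$, uniformly for $\nu\in[0,\lambda_+]^m$.*

*Proof.* The sets in (a) form a class of bounded VC dimension. By the relative Vapnik–Chervonenkis inequalities [9, Theorem 5.1], with probability $1-o(1)$ the probability $q$ and the empirical frequency $q_n$ of every set in such a class satisfy

$$|q-q_n|=O\Big(\sqrt{\max\{q,q_n\}\,\log n/n}\Big).$$

The right-hand side is at most $\frac12\max\{q,q_n\}+O(\log n/n)$, which gives (a). Part (b) follows from the law of large numbers on a finite grid, since the summands are uniformly Lipschitz in $\nu$. □

The next lemma is a variant, sufficient for our purposes, of the discrepancy theorem of [8].

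**LEMMA 3.2.** *For every $\kappa\ge1$ there are constants $\eta,C>0$ with the following property. Let $X_1,\dots,X_\ell$, where $\ell=\lceil C\log n\rceil$, be independent vectors in $[0,1]^m$ with densities at most $\kappa$. With probability at least $1-n^{-m-1}$, there is a cube of side $2\eta$ each of whose points is within distance $1/n$ of a subset sum of the $X_j$.*

*Proof.* Fix a Schwartz probability density $\psi$ whose Fourier transform is supported in $[-1,1]^m$, and define the probability density

$$\Psi(x)=2^{-\ell}\sum_{J\subseteq\{1,\dots,\ell\}}n^{2m}\,\psi\Big(n^2\Big(x-\sum_{j\in J}X_j\Big)\Big).$$

Its transform vanishes outside $[-n^2,n^2]^m$ and satisfies $|\widehat\Psi(\zeta)|\le\prod_j|\cos(\pi\zeta\cdot X_j)|$.

Let $\|\zeta\|\ge1$. Integrating along a largest coordinate of $\zeta$ shows that $\zeta\cdot X_j$ is within $1/(8\kappa)$ of an integer with probability at most $1/2$. Hence $\mathbb E|\cos(\pi\zeta\cdot X_j)|$ is bounded by a constant smaller than 1. For large $C$, Markov's inequality gives, with the required probability,

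$$\int_{\|\zeta\|\ge1}|\widehat\Psi(\zeta)|\,d\zeta\le 1/n .$$

Fix a real Schwartz function $\chi$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]^m$, and let $U=\max\Psi$. Then $\Psi*\chi$ differs from $\Psi$ by at most $1/n$ everywhere, and it has Lipschitz constant $O(U)$. At least half the mass of $\Psi$ lies in $[-1,\ell+1]^m$, so $U\ge(\ell+2)^{-m}/2$. Consequently $\Psi\ge U/2$ on a cube of constant side around a maximizer.

At a point farther than $1/n$ from all subset sums, the decay of $\psi$ gives $\Psi=O(n^{2m}n^{-3m})<U/2$. Hence the cube contains no such point. □

It follows that the weight of a solution can be adjusted precisely and at low cost.

**LEMMA 3.3.** *There is a constant $a_0>0$ such that, with probability $1-o(1)$, the following holds for all $\nu\in\Lambda$ and all $t\in\mathbb R^m$ with $\|t\|\le a_0n$. There are sets $J^+,J^-$ of small items, with $p_j-\nu\cdot w_j$ negative on $J^+$ and positive on $J^-$, such that*

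$$t_i-\frac2n\le w_i(J^+)-w_i(J^-)\le t_i\quad(i=1,\dots,m),$$

$$\sum_{j\in J^+\cup J^-}|p_j-\nu\cdot w_j|=O\Big(\frac{(\|t\|+\log n)^2}{n}\Big).$$

*Proof.* For $w\in[\omega,2\omega]^m$ we have $\omega\lambda_-\le\nu\cdot w\le1/5$. Hence all the thin regions used below lie in the unit cube.

Take a $1/n$-net of $\Lambda$ in the 1-norm, of size $O(n^m)$, and put $s=C'\log n/n$. For a net point $\nu'$, call a small item *fine* if $-2s\le p_j-\nu'\cdot w_j\le-s$. Given the set of fine items, their weight vectors are independent with densities at most $\varphi^2\omega^{-m}$. For large $C'$, Lemma 3.1 provides at least $\ell$ of them. By a union bound, the conclusion of Lemma 3.2 holds for the first $\ell$ fine items of every net point. We may assume $\eta\le\omega/2$.

Given $\nu$, choose a net point within $1/n$ of it. Its fine items satisfy $-3s\le p_j-\nu\cdot w_j<0$, and the center $x^0$ of its cube has norm $O(\log n)$. It suffices to approximate $t'=t-x^0-\frac1n\mathbf 1$ within $\eta$ by other items, since a subset of the fine items then completes $J^+$.

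Divide $[\omega,2\omega]^m$ into a constant number of equal cells of side at most $\eta/2$. Let $r=C''(\|t\|+\log n)/n$ with $C''$ large, and choose $a_0$ so that $r\le\omega\lambda_-$. By Lemma 3.1, every cell has at least $2\|t'\|/\omega+2$ items with $p_j-\nu\cdot w_j\in[-r,-3s)$, and as many with this value in $(0,r]$.

Any vector of $[-\omega,\omega]^m$ is within $\eta$ of the weight of an item of the first kind minus the weight of an item of the second kind. Starting from $t'$, apply this repeatedly to the current residual clipped to $[-\omega,\omega]^m$, putting the two items into $J^+$ and $J^-$. Each step changes the norm $\xi$ of the residual to at most $(\xi-\omega)^++\eta$. The norm therefore reaches $\eta$ or less before any cell is exhausted. Altogether we use $O(\|t\|+\log n)$ items, each with $|p_j-\nu\cdot w_j|\le r$. □

From now on we fix an instance with the properties in Lemmas 3.1 and 3.3. These properties do not involve $\Gamma$.

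We will also use the counting bound of [7]. For nonnegative numbers $b_j$ and any $r>0$,

$$\Big|\Big\{F:\sum_{j\in F}b_j\le R\Big\}\Big|\le\exp(R/r)\prod_j\big(1+\exp(-b_j/r)\big)\le\exp\Big(\frac Rr+\sum_j\exp(-b_j/r)\Big).\tag{3.1}$$

If for every $s>0$ only $O(\xi s+\log n)$ of the $b_j$ are at most $s$, then grouping them into intervals of length $r$ gives

$$\sum_j\exp(-b_j/r)=O(\xi r+\log n).\tag{3.2}$$

### 3.2. Lagrangian Solution Structure.

Define

$$K=\begin{cases}\Gamma&\text{in the scarce case,}\\ \Gamma^2/n&\text{in the ample case,}\end{cases}\qquad\qquad k=K+\log n.$$

Let $\lambda\ge0$ minimize the convex piecewise linear function

$$\nu\mapsto\max_{S\subseteq N}\{p(S)+\nu\cdot(c-W(S))\},$$

and let $g$ be the minimum. Comparing $S=\emptyset$ with $\nu=0$ gives $\lambda\cdot c\le n$, so $\|\lambda\|_1\le\lambda_+$. On $[0,\lambda_+]^m$ the function lies between $nG(\nu)-O(\Gamma)-o(n)$ and $nG(\nu)+o(n)$. Hence

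$$g\le nG(\lambda^0)+o(n),\qquad p(N)=nG(0)+o(n),\tag{3.3}$$

and $\lambda$ lies in any prescribed neighborhood of $\lambda^0$. In particular, $\lambda\in\Lambda$, and each $\lambda_i$ is bounded away from 0 and 1 and lies on the same side of 1 as $\lambda_i^0$.

Let $e_j=p_j-\lambda\cdot w_j$ be the reduced profit of item $j$, and let $A=\{j:e_j\ge0\}$. Put

$$L(x)=p(x)+\lambda\cdot(c-W(x))=\lambda\cdot c+e(x)-\delta\sum_i\lambda_i\operatorname{top}_i(x).$$

Thus $z^R\le g=\max_{S\subseteq N}L(S)$. A set attaining this maximum is called a *maximizer*.

In row $i$, items of $A$ have weight at most $\hat w_i=\min\{1,1/\lambda_i\}$. We call $\hat w_i-w_{ij}$ the *depth* of item $j$ in row $i$, and set

$$y_i(v)=1-\lambda_i(\hat w_i-v)=(1-\lambda_i)^++\lambda_iv\qquad(0\le v\le\hat w_i).$$

This is the largest reduced profit possible at depth $v$. It is $\Theta(v)$ for a scarce row and $\Theta(1)$ for an ample row, and this difference is the source of the two cases. Define $h_i(t)=(t/n)^{1/(m+1)}$ for a scarce row and $h_i(t)=t/n$ for an ample row. Then $nv\,y_i(v)^m=\Theta(t)$ at $v=h_i(t)$.

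An item of $A$ with depth at most $v$ in row $i$ satisfies $e_j+\sum_{l\ne i}\lambda_lw_{lj}\le y_i(v)$. Lemma 3.1 therefore gives

$$|\{j\in A:\ \hat w_i-w_{ij}\le v\}|=O(nv\,y_i(v)^m+\log n),\tag{3.4}$$

$$|\{j\in A:\ \hat w_i-w_{ij}\le v,\ e_j\le s\}|=O(nvs+\log n).\tag{3.5}$$

For lower estimates, let $\operatorname{Box}_i(I,J,b)$ be the region with depth in $I\subseteq[0,\hat w_i]$, reduced profit in $J\subseteq[0,1]$, and all weights outside row $i$ at most $b\le1$. Here $I$ and $J$ are intervals. The box has volume $|I||J|b^{m-1}$ provided that

$$\sup J+\lambda_+b\le y_i(\inf I),\tag{3.6}$$

since all the corresponding profits then lie in $[0,1]$.

For $\theta\in\mathbb R^m_+$ put

$$\bar e_j(\theta)=e_j-\delta\sum_i\lambda_i(w_{ij}-\theta_i)^+,\qquad \Phi(\theta)=\lambda\cdot(c-\delta\Gamma\theta)+\sum_j\bar e_j(\theta)^+.$$

By (2.2), $\Phi(\theta)\le g$ for all $\theta$. There are $\Omega(n)$ items with $w_j\in[4\omega,5\omega]^m$ and $p_j\ge3/4$, and they have $e_j\ge1/4$. If some $\theta_i<3\omega$, each of them has $\bar e_j(\theta)^+\le e_j-\Omega(1)$. Since $g\ge L(A)\ge\lambda\cdot c+e(A)-O(\Gamma)$, we obtain

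$$\Phi(\theta)\le g-\Omega(n)\qquad\text{whenever }\min_i\theta_i<3\omega.\tag{3.7}$$

**LEMMA 3.4.** *Let $S$ be a maximizer, let $\theta_i$ be the $\Gamma$-th largest of the numbers $w_{ij}\mathbf 1_S(j)$, and let $v_i=\hat w_i-\theta_i$. Then, for all $i$:*

1. *$\{j:\bar e_j(\theta)>0\}\subseteq S\subseteq\{j:\bar e_j(\theta)\ge0\}\subseteq A$, and $\theta_i\ge3\omega$.*
2. *$v_i=O(h_i(\Gamma+\log n))$. If $\Gamma\ge C\log n$ for a suitable constant $C$, then $v_i=\Theta(h_i(\Gamma))$.*
3. *$|W_i(S)-c_i|=O(k)$.*

*Proof.* By (2.2),

$$g=L(S)=\lambda\cdot(c-\delta\Gamma\theta)+\sum_{j\in S}\bar e_j(\theta)\le\Phi(\theta)\le g.$$

Equality holds throughout. Together with (3.7), this proves part 1.

For part 2, suppose $v=v_i>0$, and write $y=y_i(v)$ and $\kappa=1/(2+2\delta)$. Consider

$$\operatorname{Box}_i\big(\,[(1-\kappa)v,v),\ (\delta\lambda_i\kappa v,\ \delta\lambda_i\kappa v+y/4],\ \omega y\,\big).$$

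It satisfies (3.6), because $\lambda_iv/2+y/4+y/10\le y$. Its items have $0<w_{ij}-\theta_i\le\kappa v$ and $w_{lj}<\theta_l$ for $l\ne i$. Hence they have $\bar e_j(\theta)>0$ and belong to $S$. Fewer than $\Gamma$ items of $S$ exceed $\theta_i$ in row $i$, so $nvy^m=O(\Gamma+\log n)$. This is the upper bound. Conversely, $S$ contains $\Gamma$ items of depth at most $v_i$, and (3.4) gives the lower bound.

For part 3, let $V_i=O(h_i(\Gamma+\log n))$ bound $v_i$ for all maximizers. An item of $A\setminus S$ has $\bar e_j(\theta)\le0$. So either $e_j=0$, which holds for $O(\log n)$ items, or the item has depth at most $V_i$ in some row $i$ and $e_j\le\delta\sum_l\lambda_lV_l$. By (3.4) in the scarce case and (3.5) in the ample case, $|A\setminus S|=O(k)$.

The vectors $W(S)$ of any two maximizers thus differ by $O(k)$. Since $\lambda>0$ is an interior minimizer, zero is a convex combination of the subgradients $c-W(S)$ over the maximizers $S$. Part 3 follows. □

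We fix one maximizer $S$, together with its values $\theta_i$ and $v_i$.

**LEMMA 3.5.** *For every $d\in\mathbb R^m$ with $\|d\|\le k$ there is a set $S[d]$, differing from $S$ only in small items, such that*

$$W(S[d])\le c+d,\qquad p(S[d])\ge g+\lambda\cdot d-O(k^2/n).$$

*It has the same values $\theta_i$ and $\operatorname{top}_i$ as $S$. In particular,*

$$0\le g-z^R=O(k^2/n).\tag{3.8}$$

*Proof.* Apply Lemma 3.3 with $\nu=\lambda$ and $t=c+d-W(S)$, which has norm $O(k)$. Small items lie below all thresholds $\theta_i$. By Lemma 3.4, $J^-\subseteq S$ and $J^+\cap S=\emptyset$, and exchanging these items affects no $\theta_i$ or $\operatorname{top}_i$.

The set $S[d]=(S\setminus J^-)\cup J^+$ therefore has $L(S[d])=g-O(k^2/n)$ and $c_i+d_i-2/n\le W_i(S[d])\le c_i+d_i$. The profit bound follows from the definition of $L$. Taking $d=0$ gives (3.8). □

## 4. Lower Bounds.

### 4.1. The Number of Scenarios.

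Some items are left out of $S$ only because their weight would be increased. We pack a random half of these items and reserve almost no room for their increase. A scenario fixed in advance detects this only if it guesses which of them were packed.

Let $i$ be a scarce row if there is one, and any row otherwise. Put $h=h_i(\Gamma)$, so that $K/n\le h^2$.

**THEOREM 4.1.** *There are constants $a,C>0$ such that, if $K\ge C\log n$, every family of at most $\exp(aK)$ scenario inequalities is satisfied by a binary vector of profit at least $z^R+aKh$.*

*Proof.* Let $v=v_i=\Theta(h)$, $y=y_i(v)$ and $\kappa=\lambda_i\min\{1,\delta\}/16$. The region

$$\operatorname{Box}_i\big([v/4,v/2],\ [\kappa v,2\kappa v],\ \omega y\big)$$

satisfies (3.6), since $y/8+y/10\le y/4\le y_i(v/4)$. Its volume is $\Theta(v^2y^{m-1})$, which is $\Theta(K/n)$ in both cases. It thus contains a set $D$ of $q=\lfloor a_1K\rfloor$ items, for a constant $0<a_1\le1/2$.

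Every $j\in D$ has $v/2\le w_{ij}-\theta_i\le v$, so $\bar e_j(\theta)\le2\kappa v-\delta\lambda_iv/2<0$. These items are not small and are not in $S$. Hence they belong to none of the sets $S[d]$.

Let $X$ be a uniformly random subset of $D$, and put $\Delta=\kappa qv/(4\lambda_i)$. Define

$$d_i=-w_i(X)-\Delta,\qquad d_l=-w_l(X)\ \ (l\ne i),\qquad Z=X\cup S[d].$$

Note that $\|d\|\le2q\le k$. With probability at least $1/2$ we have $|X|\ge q/2$. In that event Lemma 3.5 gives

$$p(Z)\ge g+e(X)-\lambda_i\Delta-O(K^2/n)\ge z^R+\kappa qv/4-O(Kh^2)\ge z^R+\Omega(Kh).$$

In a row $l\ne i$, the items of $X$ lie below $\theta_l$. Hence $W_l(Z)\le c_l$, and $Z$ satisfies all scenario inequalities of that row.

Now fix an inequality $(i,T)$. By construction,

$$w_i(Z)+\delta\operatorname{top}_i(S)\le c_i-\Delta.$$

Moreover, by (2.2),

$$w_i(Z\cap T)\le\Gamma\theta_i+\sum_{j\in T}\big(w_{ij}\mathbf 1_Z(j)-\theta_i\big)\le\operatorname{top}_i(S)+Y,$$

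where $Y=\sum_{j\in T\cap D}(w_{ij}\mathbf 1_X(j)-\theta_i)$. So $Z$ can violate $(i,T)$ only if $Y>\Delta/\delta$.

Each term of $Y$ is at most $v$, so this requires $|T\cap D|\ge\Delta/(\delta v)=\Omega(K)$. Since $w_{ij}\le\hat w_i$ on $D$ and $\theta_i=\hat w_i-v\ge\frac34\hat w_i$, it also requires $|T\cap X|\ge\frac34|T\cap D|$. By Hoeffding's inequality, a violation has probability at most $\exp(-|T\cap D|/8)=\exp(-\Omega(K))$.

For small $a$, the probability that $Z$ violates some member of the family is less than $1/2$. Some outcome $Z$ therefore has both required properties. □

By (3.3), $z^R<p(N)$, so $\sigma\ge1$. The lower bounds on $\sigma$ in Theorem 2.1 are thus trivial for $K<C\log n$, and otherwise follow from Theorem 4.1.

### 4.2. General Branch-and-Cut.

A *certificate* is a finite family of convex sets covering $\{0,1\}^n$, none of which contains a point $x\in P$ with $p(x)>z^R$. The leaves of a complete branch-and-bound tree for (2.3) form a certificate, whatever linear disjunctions on $x$ are used and however large their coefficients are.

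Cuts in the variables $x$ fit this definition as well. Suppose a split cut is added at a node with region $Q$. The points of $Q$ that violate the cut and lie on a given side of the split form a convex set disjoint from $P$. So each split cut contributes two sets. A cut that is valid for the binary solutions of one scenario inequality, such as a cover inequality, contributes one set: the open half-space where that scenario inequality fails.

**LEMMA 4.2.** *Every certificate has at least $\sigma/(n+1)$ members. In particular, $\sigma\le(n+1)\tau$.*

*Proof.* For a member $Q$, the convex set $\{x\in Q\cap[0,1]^n:p(x)>z^R\}$ contains no point that satisfies all scenario inequalities. By Helly's theorem, at most $n+1$ of these inequalities already exclude all its points. The inequalities collected from all members exclude every binary vector of profit above $z^R$. □

Consequently, every such branch-and-cut proof has at least $n^{-O(1)}\exp(\Omega(K))$ nodes and cuts in total. This includes the lower bound on $\tau$ in the scarce case.

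The same argument applies with $z^R+aKh/2$ in place of $z^R$. For $\Gamma=\lfloor\gamma n\rfloor$ with fixed $0<\gamma\le\gamma_0$, we have $Kh\ge\gamma'n$ for some $\gamma'>0$ depending on $\gamma$. Exponential size is then needed even to prove optimality within a sufficiently small constant relative tolerance.

### 4.3. Variable Branching in the Ample Case.

Variable branching loses a further logarithmic factor in the exponent. The proof uses truncated items as in [19].

**THEOREM 4.3.** *In the ample case,*

$$\tau\ge n^{-1}(n/\Gamma)^{\Omega(K)}\qquad\text{for all }\sqrt n\le\Gamma\le\gamma_0n.$$

*Proof.* We work in row 1, where $\hat w_1=1$ and $v=v_1=\Theta(\Gamma/n)$. Let $\kappa=\min\{\delta\lambda_1,1-\lambda_1\}/12$. The region $\operatorname{Box}_1([0,v/2],[\kappa,2\kappa],\omega\kappa)$ satisfies (3.6) and has volume $\Theta(v)$. It contains a set $D$ of $2q$ items, where $q=\lfloor a_2\Gamma\rfloor$ for a small constant $a_2>0$. These items satisfy

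$$\bar e_j(\theta)\ge\kappa-\delta\lambda_1v>0,\qquad p_j\le\lambda_1+3\kappa\le\lambda_1(1+\delta/4).$$

Put $d_1=(1+\delta)(1-v)qv/2$, which is at most $k$ for small $a_2$, and $d_l=0$ for $l\ne1$. Then $D\subseteq S[d]$. Let $t=\lfloor\delta\lambda_1qv/8\rfloor$.

We claim that a node is live if its fixings outside $D$ agree with $S[d]$, and it fixes at most $q$ variables of $D$, at most $t$ of them to zero. Obtain $x$ from $S[d]$ by removing the items of $D$ fixed to zero and lowering $q$ free variables of $D$ to $1-v/2$.

Each lowered item still contributes at least $1-v=\theta_1$ to row 1. By (2.2), $W_1$ decreases by at least $d_1$, so $x\in P$. Its profit satisfies

$$p(x)\ge g+\frac{\lambda_1qv}2\Big[(1+\delta)(1-v)-1-\frac\delta4\Big]-t-O\Big(\frac{k^2}n\Big)\ge g+\frac{\delta\lambda_1qv}8-O\Big(\frac{k^2}n\Big).$$

Here $qv=\Theta(K)$. Since $K\ge1$, we also have $k^2/n\le(2\gamma_0^2+o(1))K$. Hence $p(x)>z^R$, as claimed.

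Now take a tree without live leaves and a binary string of length $q$ with exactly $t$ zeros. Descend from the root, following $S[d]$ at variables outside $D$ and the successive bits of the string at variables of $D$. By the claim, no leaf is reached before the string is used up. Different strings lead to disjoint subtrees. Therefore

$$\tau\ge\binom qt\ge\Big(\frac{8}{\delta\lambda_1v}\Big)^t\ge(n/\Gamma)^{t/2}.$$

Since $t\ge\Omega(K)-1$, the theorem follows. □

For $\Gamma<\sqrt n$ we have $(n/\Gamma)^K\le n$, and the corresponding bound in Theorem 2.1 is trivial.

## 5. Upper Bounds.

All trees in this section branch at every live node, following a fixed order of the variables. Up to a factor $n+1$, their number of leaves is bounded by the largest number of live nodes on one level, or by 1.

For $x\in[0,1]^n$, let $R(x)=\sum_{j\in A}e_j(1-x_j)$. Since $g\ge L(A)$,

$$\lambda\cdot c+e(x)\le g-R(x)+\delta\sum_i\lambda_i\operatorname{top}_i(A),\qquad \operatorname{top}_i(A)\le\Gamma\hat w_i.\tag{5.1}$$

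We need heavy items that are costly to leave out. With $y=y_i(v)$, the region

$$\operatorname{Box}_i\big([v/2,v],\ [y/8,y/4],\ \omega y\big)\tag{5.2}$$

satisfies (3.6) and has volume $\Theta(vy^m)$. There is a constant $\alpha>0$ such that its items have $e_j\ge\alpha v$ if row $i$ is scarce, and $e_j\ge\alpha$ if it is ample.

Let $C_1\ge2$ be a large integer constant. Each proof below chooses an integer $\Gamma'\ge\max\{\Gamma,\log n\}$ with $\Gamma'\le2\gamma_0n$. Put $H_i=C_2h_i(\Gamma')$, where the constant $C_2\ge1$ is so large that (5.2) contains at least $C_1\Gamma'$ items for every $v\in[H_i,\hat w_i]$. Let $M_i$ be the set of items of $A$ with depth at most $H_i$ in row $i$. By (3.4),

$$2\Gamma'\le|M_i|=O(\Gamma').$$

### 5.1. Completing a Node.

Once the heavy items are decided, one scenario per row gives a strong bound.

**LEMMA 5.1.** *Let $\bigcup_iM_i\subseteq M\subseteq A$. Fix binary values on $M$ with at least $\Gamma$ ones in each $M_i$. Let $T_i$ consist of the $\Gamma$ items of $M_i$ that are heaviest in row $i$ among those fixed to one.*

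*(a) At most $\exp(O(k))$ binary vectors with these values have profit above $z^R$ and satisfy the $m$ inequalities $(i,T_i)$.*

*(b) The node with these fixings has a subtree with $\exp(O(k))$ leaves, none of them live.*

*Proof.* Let $S'$ have the fixed values on $M$ and agree with $A$ elsewhere. Then $S'\subseteq A$ and $\operatorname{top}_i(S')=w_i(T_i)$. If $x\in[0,1]^n$ has the fixed values and satisfies the inequalities $(i,T_i)$, then

$$p(x)\le\lambda\cdot c+e(x)-\delta\sum_i\lambda_iw_i(T_i)=L(S')-\sum_{j\notin M}|e_j|\,|x_j-\mathbf 1_A(j)|.$$

If $p(x)>z^R$, the last sum is at most $g-z^R=O(k^2/n)$.

By Lemma 3.1, there are $O(ns+\log n)$ items with $|e_j|\le s$. Thus (3.1) and (3.2), with $r=k/n$, show that only $\exp(O(k))$ sets $F$ have $\sum_{j\in F}|e_j|\le g-z^R$. This proves (a). It also proves (b), since a node on a given level of the subtree is determined by the set of variables outside $M$ that it fixes differently from $\mathbf 1_A$. □

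### 5.2. The Scarce Case.

Here the heaviest items of $A$ have very small reduced profits, so leaving them out costs little. We therefore start with lighter and more profitable items, and approach the heaviest ones through a geometric sequence of depths.

**THEOREM 5.2.** *In the scarce case, $\sigma$ and $\tau$ are at most $\exp(O(\Gamma+\log n))$.*

*Proof.* By Lemma 4.2, it suffices to bound $\tau$. Take $\Gamma'=\lceil k\rceil$. Let $H$ be the common value of $H_i$ for the scarce rows; ample rows have $H_i\le H$. Put $u_s=2^sH$ for $s=0,\dots,s^*$, where $s^*$ is the largest index with $u_s\le\min_i\hat w_i$.

For a scarce row, let $E_{is}$ consist of $C_1\Gamma'$ items of (5.2) with $v=u_s$. For an ample row, choose $C_1\Gamma'$ items of (5.2) with $v=H_i$, and use this set as $E_{is}$ for all $s$. In either case, the items of $E_{is}$ have depth at most $u_s$ and reduced profit at least $\alpha u_s$. Moreover, $E_{i0}\subseteq M_i$.

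We branch in stages $s=s^*,s^*-1,\dots,0$. Stage $s$ fixes the variables of $\bigcup_iE_{is}$ that are still free. Consider a live node at the end of stage $s$, with witness $x\in P$, and let $F$ be the set of variables fixed to zero. We claim that

$$e(F)\le C_3\Gamma'u_s,\tag{5.3}$$

where $C_3$ does not depend on $C_1$.

For row $i$, let $s'\ge s$ be the smallest index for which $E_{is'}$ has at least $\Gamma$ ones. Then $\Gamma\hat w_i-\operatorname{top}_i(x)\le\Gamma u_{s'}$. If $s'>s$, the zeros in $E_{i,s'-1}$ give

$$e(F)\ge(C_1-1)\Gamma'\alpha u_{s'}/2.$$

If no such index exists, then $e(F)\ge(C_1-1)\Gamma'\alpha u_{s^*}$, where $u_{s^*}\ge\frac12\min_l\hat w_l$. In all cases,

$$\Gamma\hat w_i-\operatorname{top}_i(x)\le\Gamma u_s+O(e(F)/C_1),$$

with an implied constant independent of $C_1$. For large $C_1$, (5.1) and $R(x)\ge e(F)$ now give

$$z^R<p(x)\le L(x)\le g-e(F)/2+\delta\lambda_+\Gamma u_s.$$

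Since $k/n\le H\le u_s$, claim (5.3) follows from (3.8).

Apply (3.1) with $r=u_s$ to the variables fixed so far. They satisfy

$$\sum_j\exp(-e_j/u_s)\le mC_1\Gamma'\sum_{l\ge0}\exp(-\alpha2^l)=O(k).$$

Hence each stage ends with $\exp(O(k))$ live nodes. A stage fixes only $O(k)$ variables, so a bound of the same form holds on every intermediate level.

At the end of stage 0, every live node has at least $\Gamma$ ones in each $E_{i0}$. Otherwise $e(F)\ge(C_1-1)\alpha\Gamma'u_0$, which contradicts (5.3) for large $C_1$. We then branch on the $O(k)$ remaining variables of $\bigcup_iM_i$. Lemma 5.1(b), with $M$ the set of all variables fixed so far, completes the tree. □

### 5.3. The Ample Case.

In this section $\Gamma'\ge\sqrt n$, and we write

$$K'=\Gamma'^2/n,\qquad k'=K'+\log n,\qquad H=C_2\Gamma'/n,\qquad M=\textstyle\bigcup_iM_i.$$

By (3.5), $M$ contains $O(\Gamma's+\log n)$ items with $e_j\le s$. The following lemma is used for both upper bounds.

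**LEMMA 5.3.**

*(a) There is a family $\mathcal T_0$ of at most $mn$ scenario inequalities with the following property. Every $x\in[0,1]^n$ that satisfies $\mathcal T_0$ and has $p(x)>z^R$ has $R(x)=O(K')$. If such an $x$ is binary on $M$, it has at least $\Gamma$ ones in each $M_i$.*

*(b) For each $X\subseteq M$ with $|X|\le\Gamma'$, there is a family $\mathcal T(X)$ of $m$ scenario inequalities such that every $x\in[0,1]^n$ that satisfies $\mathcal T(X)$ and equals one on $M\setminus X$ has*

$$p(x)\le g-R(x)+\delta\lambda_+H|X|.$$

*Proof.* For (a), let $E_i\subseteq M_i$ consist of $C_1\Gamma'$ items with $e_j\ge\alpha$. Order $E_i$ cyclically, and put $(i,T)$ into $\mathcal T_0$ for every interval $T$ of length $\Gamma$. Averaged over these intervals, $\sum_{j\in T}w_{ij}x_j$ equals

$$\frac{\Gamma}{|E_i|}\sum_{j\in E_i}w_{ij}x_j\ge\Gamma(1-H)-\frac{R(x)}{\alpha C_1}.$$

Multiply the averaged inequality of row $i$ by $\lambda_i$, sum over the rows, and use (5.1). For $C_1\ge2\delta\lambda_+/\alpha$ we get

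$$p(x)\le g-R(x)/2+\delta\lambda_+\Gamma H.$$

By (3.8), $R(x)=O(K'+k^2/n)=O(K')$. The number of zeros in $E_i$ is at most $R(x)/\alpha$. This is below $\Gamma'$ because $K'/\Gamma'=\Gamma'/n$ is small, which proves the last assertion of (a).

For (b), let $T_i$ consist of the $\Gamma$ items of $M_i\setminus X$ that are heaviest in row $i$. The weights of $M_i$ in this row differ by at most $H$, so $w_i(T_i)\ge\operatorname{top}_i(A)-H|X|$. Multiply the inequalities $(i,T_i)$ by $\lambda_i$, sum, and use (5.1). □

**THEOREM 5.4.** *In the ample case, $\tau\le n^{O(1)}(n/\Gamma)^{O(\Gamma^2/n)}$.*

*Proof.* Take $\Gamma'=\max\{\Gamma,\lceil\sqrt n\rceil\}$, and branch on $M$ in nonincreasing order of $e_j$. Put $r_0=C_4k'/\Gamma'$ for a large constant $C_4$. In particular, $r_0\ge2\delta\lambda_+H$.

Consider a live node whose last fixed variable has reduced profit $r\ge r_0$. Let $F$ be its set of zeros and $U$ the set of free variables of $M$. By the count of items in $M$ and by Lemma 5.3(a),

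$$|U|=O(\Gamma'r),\qquad r|F|\le e(F)=O(K'),$$

with constants independent of $C_4$.

We claim that $|F|=O(K')$. If $|U|>\Gamma'/2$, then $r=\Omega(1)$ and the claim is immediate. Otherwise, note that $|F|=O(K'/r_0)\le\Gamma'/2$ for large $C_4$. Lemma 5.3(b) with $X=F\cup U$ then gives

$$r|F|\le\delta\lambda_+H(|F|+|U|)+O(k'^2/n)\le r|F|/2+O(K'r).$$

Here we used $k'\le\Gamma'r$ and $k'=O(\Gamma')$. The claim follows.

Since $|M|=O(\Gamma')$ and $\Gamma'/K'=n/\Gamma'$, each of these levels has at most

$$\sum_{l\le O(K')}\binom{|M|}{l}\le(n/\Gamma')^{O(K')}$$

live nodes. Only $O(k')$ items of $M$ have $e_j<r_0$, so branching on them multiplies this number by $\exp(O(k'))$. By Lemma 5.3(a), every live node obtained can be completed using Lemma 5.1(b).

The tree has $n^{O(1)}(n/\Gamma')^{O(K')}$ leaves. If $\Gamma'\ne\Gamma$, then $K'=O(1)$ and this number is polynomial. □

Scenarios can do better than variable branching, because one family $\mathcal T(X)$ applies at once to all solutions whose missing heavy items lie in $X$.

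**THEOREM 5.5.** *In the ample case, $\sigma\le n^{O(1)}\exp(O(\Gamma^2/n))$.*

*Proof.* Take $\Gamma'=\max\{\Gamma,\lceil\sqrt{n\log n}\rceil\}$, so that $\log n\le K'=\Theta(k)$. We start with $\mathcal T_0$, and must exclude every item set $Z$ that satisfies $\mathcal T_0$ and has $p(Z)>z^R$. For such a set, put $F=M\setminus Z$. By Lemma 5.3(a), $e(F)=O(K')$. Let $\epsilon>0$ be a small constant.

*Case (i): $e(F)\le K'H/\epsilon^2$.* By (3.1) and (3.2) with $r=H$, there are $\exp(O(k))$ possible sets $F$. For each of them, add the $m$ inequalities of Lemma 5.1. Only $\exp(O(k))$ sets $Z$ remain. Each is infeasible for the robust problem, so one further inequality excludes it.

*Case (ii): $B/2<e(F)\le B$, where $B=2^lK'H/\epsilon^2$ for some integer $l\ge1$.* Then $B=O(K')$, and there are $O(\log n)$ possible values of $B$. Fix one, and put $r=\epsilon B/K'\ge H/\epsilon$.

Draw a set $X\subseteq M$ by including each $j$ independently with probability $\exp(-e_j/r)$. Since $\Gamma'r\ge\log n$, (3.2) gives $\mathbb E|X|=O(\Gamma'r)$. Furthermore,

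$$\Pr(F\subseteq X)=\exp(-e(F)/r)\ge\exp(-K'/\epsilon),$$

and this event is independent of $X\setminus F$. Separating the items of $F$ according to whether $e_j>r$ gives $|F|\le B/r+O(\Gamma'r)$. By Markov's inequality, with probability at least $\frac12\exp(-K'/\epsilon)$ we have both $F\subseteq X$ and

$$H|X|\le HB/r+O(K'r)=O(\epsilon B).$$

The implied constants do not depend on $\epsilon$. In this event $|X|=O(\epsilon K'/H)\le\Gamma'$ for small $\epsilon$, so $\mathcal T(X)$ is defined. If $Z$ satisfied $\mathcal T(X)$, Lemma 5.3(b) would give

$$p(Z)\le g-B/2+O(\epsilon B)\le g-B/4\le z^R,$$

where the last step uses $g-z^R=O(K'^2/n)=O(K'H)=O(\epsilon^2B)$. Hence $\mathcal T(X)$ excludes $Z$.

Draw $\lceil2n\exp(K'/\epsilon)\rceil$ independent sets $X$, and add $\mathcal T(X)$ whenever it is defined. A given $Z$ survives with probability at most $\exp(-n)$. As there are at most $2^n$ sets $Z$, some outcome excludes them all.

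The two cases together use $\exp(O(k))$ inequalities. □

This completes the proof of Theorem 2.1.

## 6. Exact Solution by Decomposition.

The exponential growth in Theorem 2.1 is caused by the two methods, since the instances themselves are easy. To see this, we use the decomposition of Bertsimas and Sim [5] (see also [1]).

For $\theta$ with $\theta_i\in\{0,w_{i1},\dots,w_{in}\}$, let $\mathrm{KP}(\theta)$ be the nominal problem with capacities $c-\delta\Gamma\theta$ and weights

$$\tilde w_{ij}=w_{ij}+\delta(w_{ij}-\theta_i)^+.$$

By (2.2), $z^R$ is the largest optimal value among these at most $(n+1)^m$ problems.

**THEOREM 6.1.** *Assume (2.4). With probability $1-o(1)$, the following holds for all $1\le\Gamma\le\gamma_0n$ and all such $\theta$. When $\mathrm{KP}(\theta)$ is branched in any fixed order of the variables, only $n^{O(1)}$ nodes have a linear programming value of at least $z^R$.*

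*Proof.* The root value $\bar z$ satisfies $\bar z\le\Phi(\theta)\le g$. If $\min_i\theta_i<3\omega$, then $\bar z<z^R$ by (3.7) and (3.8).

Otherwise, let $\bar x$ be an optimal vertex and $\nu$ an optimal vector of dual prices, so that

$$\bar z=\nu\cdot(c-\delta\Gamma\theta)+\sum_j(p_j-\nu\cdot\tilde w_j)^+.$$

The capacities are at least $c/2$ and $\bar z\le n$, so $\|\nu\|_1\le\lambda_+$. Also $\bar z\ge p(N)-(1+\delta)\|\nu\|_1n$, which together with (3.3) gives $\|\nu\|_1\ge\lambda_-$. Thus $\nu\in\Lambda$.

Round down the at most $m$ fractional entries of $\bar x$, which have reduced profit zero. Apply Lemma 3.3 with $t$ equal to the weight released. Small items have $\tilde w_j=w_j$, so adding $J^+$ and removing $J^-$ gives a feasible solution of value $\bar z-O(\log^2n/n)$. Hence $\bar z\le z^R+O(\log^2n/n)$.

At a node of value at least $z^R$, the variables fixed against the sign of their reduced profit therefore have total absolute reduced profit $O(\log^2n/n)$, where zero counts as positive. The region $|p-\nu\cdot\tilde w|\le s$ is a union of $2^m$ polytopes of total volume at most $2s$, and so it contains $O(ns+\log n)$ items. By (3.1) and (3.2) with $r=\log n/n$, every level has $n^{O(1)}$ such nodes. □

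Best-bound search over the union of these trees never expands a node of value below $z^R$. It therefore solves the robust problem with polynomially many linear programs.

## 7. Conclusions.

We determined how the effort of scenario generation and of branch-and-bound grows with the budget $\Gamma$ on nondegenerate random knapsack problems with a fixed number of constraints, for $\Gamma\le\gamma_0n$. The worst-case loss of profit found in [19] is the same for all $\Gamma\ge2$. The typical computational effort, in contrast, depends strongly on $\Gamma$ and on the dual prices. If one row is scarce, both methods become superpolynomial as soon as $\Gamma/\log n$ tends to infinity. If all rows are ample, budgets of order $\sqrt n$, which give a constant violation bound in [6], are the largest for which variable branching has polynomial trees.

The upper bounds concern the best choice of scenarios and branching variables; we do not claim that the usual separation or branching rules attain them. The lower bounds do not cover cuts that involve the auxiliary variables of (2.3), such as those of [2]. For $\Gamma=o(n)$ they concern exact or nearly exact solution, since the root gap is $O(\Gamma)$ by (5.1) and (3.8). The constants in the exponents, the degenerate prices excluded by (2.4), and budgets above $\gamma_0n$ are left open.
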